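# SHRINKAGE ALONG $Q^{-1}W^{-1}X$ IS NEVER ADMISSIBLE FOR A NORMAL MEAN WITH UNKNOWN COVARIANCE MATRIX WHEN $p\ge4$ AND $n\ge p+3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be $p$-variate normal with mean $\theta$ and unknown covariance matrix $\Sigma$, and let $W$ be an independent Wishart matrix with $n$ degrees of freedom and parameter $\Sigma$. For quadratic loss with a known matrix $Q$, the classical minimax estimators of $\theta$ have the form $X-a(X,W)Q^{-1}W^{-1}X$. It is shown that if $p\ge4$ and $n\ge p+3$, every estimator of this form is inadmissible, whatever the measurable function $a$. One correction term improves all of them at once. The dimension is sharp: for $p=3$ and $n\ge5$ the class has an admissible member. The rules of Gleser (1979) with piecewise smooth shrinkage function are inadmissible in dimension three as well. Finally, for $p\ge3$ and $n\ge p+2$, admissible generalized Bayes minimax estimators are shown to exist. They can retain any fraction less than one of the risk saving of a given minimax estimator.

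*Key words and phrases.* Admissibility, minimax, generalized Bayes, normal mean, quadratic loss, unknown covariance matrix, Wishart distribution.

## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$ and $W\sim\mathcal W_p(n,\Sigma)$ are observed independently, where $n\ge p$ and neither $\theta$ nor the positive definite matrix $\Sigma$ is known. The loss in estimating $\theta$ by $\delta$ is

$$L(\delta;\theta,\Sigma)=\frac{(\delta-\theta)'Q(\delta-\theta)}{\operatorname{tr}(Q\Sigma)},\tag{1.1}$$

with $Q$ known and positive definite. An estimator is minimax exactly when its risk nowhere exceeds that of $X$. We write $T=X'W^{-1}X$ and $n^*=n-p-1$. The characteristic roots of a matrix $A$ are $\lambda_1(A)\le\lambda_2(A)\le\cdots$.

For known $\Sigma$ and $p\ge3$, Berger (1976) obtained admissible minimax estimators by shrinking $X$ in the direction $Q^{-1}\Sigma^{-1}X$. For unknown $\Sigma$, Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979), and Berger and Haff (1983) estimated this direction. They found minimax rules in the class

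$$\delta_a(X,W)=X-a(X,W)\,Q^{-1}W^{-1}X,\qquad a\ \text{real valued}.\tag{1.2}$$

Gleser's rules have

$$a(X,W)=k\,h(T)\,\lambda_1(QW/n^*),\tag{1.3}$$

where $k>0$, $h$ is absolutely continuous and nonincreasing, and $th(t)$ increases to 1. The choice $h(t)=1/t$ was known to be inadmissible because of its singularity at $X=0$. Gleser (1979, Section 3) noted that some known-covariance versions of (1.3) are admissible. He doubted that this survives when $\Sigma$ is unknown, mainly on account of the factor $\lambda_1$.

Gleser (1986) later obtained further minimax rules from unbiased estimates of risk. Bayes and admissibility properties have been established in neighboring problems. Lin and Tsai (1973) gave generalized Bayes minimax rules for the invariant loss, in which $\Sigma^{-1}$ replaces $Q$. Maruyama and Strawderman (2021) gave admissible minimax rules for $\Sigma=\sigma^2I$. We know of no published answer for (1.3), or for the larger question of whether *any* choice of $a$ makes (1.2) admissible.

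Our main result answers the larger question. The direction of shrinkage is itself an obstacle to admissibility.

**THEOREM 1.1.** *Let $p\ge4$ and $n\ge p+3$. There is an $\varepsilon_0=\varepsilon_0(n,p)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the function $F_\varepsilon(X,W)$ constructed in (2.4) has the following property. Let*

$$\delta=X-a(X,W)Q^{-1}W^{-1}X+r(X,W),$$

*where $a$ is any measurable function and the measurable vector $r$ satisfies*

$$r'Qr\le\varepsilon_0\lambda_2(QW)/T\qquad\text{whenever }\lambda_1(QW)\le\varepsilon\lambda_2(QW).\tag{1.4}$$

*Then $\delta+F_\varepsilon$ has strictly smaller risk than $\delta$ at every $(\theta,\Sigma)$ where the risk of $\delta$ is finite. In particular, the following estimators are inadmissible:*

(i) *every member of the class* (1.2);

(ii) *every $\delta$ with $(\delta-X)'Q(\delta-X)\le c\,\lambda_1(QW)/T$ for some constant $c>0$.*

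Part (i) is the case $r=0$. It covers (1.3), the Berger–Haff rules, and the plug-in versions of Berger's admissible rules. Part (ii) is the case $a=0$ with $\varepsilon\le\varepsilon_0/c$. It shows that a correction of the size used in (1.3) is inadmissible in every direction.

The critical dimension in (i) is four, rather than the familiar three.

**THEOREM 1.2.** *Let $p=3$ and $n\ge5$, and put $S=W+XX'$. The estimator*

$$\delta^\circ=X-\frac{Q^{-1}S^{-1}X}{1+\operatorname{tr}(Q^{-1}S^{-1})}$$

*is admissible. It belongs to (1.2), since $S^{-1}X=W^{-1}X/(1+T)$.*

A different argument is therefore needed for the rules (1.3) when $p=3$.

**THEOREM 1.3.** *Let $n\ge p\ge3$. Suppose that $h$ is measurable and that, on some open subinterval of $(0,\infty)$, it is $C^\infty$ with $h>0$ and $h'<0$. Then $X-h(T)\lambda_1(QW)Q^{-1}W^{-1}X$ is inadmissible.*

Every rule (1.3) with piecewise $C^\infty$ function $h$ meets this hypothesis.

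The properties that Gleser asked about can nevertheless be attained. Let $\Delta_\delta(\theta,\Sigma)$ be the *saving* of $\delta$: the risk of $X$ minus that of $\delta$, multiplied by $\operatorname{tr}(Q\Sigma)$.

**THEOREM 1.4.** *Let $p\ge3$ and $n\ge p+2$. For every minimax $\delta$ and every $0<\gamma<1$, there is an admissible minimax estimator $d$ with $\Delta_d\ge\gamma\Delta_\delta$ everywhere that is generalized Bayes for a $\sigma$-finite prior on $(\theta,\Sigma)$.*

Sections 2–5 contain the proofs. Section 6 also disproves, for $p\ge4$ and large $n$, the truncation conjecture of Berger, et al. (1977).

## 2. Proof of Theorem 1.1

On replacing $X$, $W$ and $\delta$ by $Q^{1/2}X$, $Q^{1/2}WQ^{1/2}$ and $Q^{1/2}\delta$, we may take $Q=I$. We do so from now on, and we compare estimators through $E|\delta-\theta|^2$. An estimator whose risk is infinite everywhere is dominated by $X$.

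Put $K=\Sigma^{-1}$ and $m=n-p$. Let $D$ be the matrix of operators with $D_{ii}=\partial/\partial w_{ii}$ and $D_{ij}=\frac12\partial/\partial w_{ij}$ for $i\ne j$. It acts on vectors and matrices by formal matrix multiplication.

We use the normal identity $E[(X-\theta)'f(X)]=E\operatorname{div}(\Sigma f)$ of Stein (1981). We also use its Wishart counterpart, due to Stein and to Haff (1979):

$$K\,E\Psi=E\big[(m-1)W^{-1}\Psi+2D\Psi\big].\tag{2.1}$$

The latter holds for $m\ge2$ when the matrix $\Psi(W)$ is $C^1$ and, with its derivatives, is bounded by a polynomial in $\operatorname{tr}W$.

The plan is to find an improvement on $X$ whose correction is always orthogonal to $W^{-1}X$. Such a correction has no cross term with the shrinkage in (1.2). Ours acts only when $\lambda_1(W)$ is much smaller than the other roots, so that $W^{-1}X$ usually lies near the first characteristic vector. The idea of building a shrinkage matrix from the right side of (2.1) is taken from Gleser (1986).

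Let $W$ have roots $\lambda_1<\dots<\lambda_p$ and orthonormal characteristic vectors $\xi=\xi_1,\xi_2,\dots,\xi_p$. Fix $\varepsilon\le1/11$, and define

$$P=I-\xi\xi',\quad A=W-\lambda_1I,\quad \mu_j=\lambda_j-\lambda_1,\quad \ell=\frac1{\operatorname{tr}A^+},\quad \rho=\Big(\ell-\frac{\lambda_1}\varepsilon\Big)_+ .\tag{2.2}$$

Here $A^+$ is the Moore–Penrose inverse, and the index $j$ runs over $2,\dots,p$ throughout this section. Let

$$M=(m-1)\rho^2W^{-1}P+\rho^2A^++4\rho\ell^2(A^+)^2 .\tag{2.3}$$

With $\tau=1/\{10(m+4)^2\}$, the correction is

$$F_\varepsilon=-\frac{\tau G}{|x|^2},\qquad G(x,W)=\frac{(\xi'x)^2Mx-\lambda_1(\xi'x)(x'W^{-1}Mx)\,\xi}{(\xi'x)^2+\lambda_1^2\,x'A^+x/\ell}.\tag{2.4}$$

Since $\lambda_1x'W^{-1}\xi=\xi'x$, we have

$$x'W^{-1}G=0.\tag{2.5}$$

Both $M$ and $G$ vanish outside $\mathcal E=\{\lambda_1<\varepsilon\ell\}$. On $\mathcal E$ we have $\rho\le\ell\le\mu_j$ and $\lambda_j\le(1+\varepsilon)\mu_j$. The root $M_j$ of $M$ belonging to $\xi_j$ therefore satisfies

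$$\frac{m}{1+\varepsilon}\,\frac{\rho^2}{\mu_j}\le M_j\le(m+4)\frac{\rho\ell}{\mu_j}.\tag{2.6}$$

Introduce the coordinates

$$x_i=\xi_i'x,\qquad z_j=\frac{x_j}{\sqrt{\mu_j}},\qquad q=\frac{x_1\sqrt\ell}{\lambda_1|z|},\qquad N=\frac{\sqrt\ell\;x'W^{-1}Mx}{|z|},$$

where $z=(z_2,\dots,z_p)$. Then $G=(q^2Mx-qN\xi)/(1+q^2)$. By (2.6), both $|Mx|$ and $N$ are at most $(m+4)\rho\sqrt\ell\,|z|$. Since $Mx\perp\xi$, it follows that on $\mathcal E$

$$|G|\le(m+4)\rho\sqrt\ell\,|z|,\qquad \ell|z|^2\le|x|^2,\qquad |z|^2\le2\,x'W^{-1}x.\tag{2.7}$$

The construction is orthogonally equivariant, so in studying $G$ we may assume that $\Sigma$ is diagonal. In this section $C$ denotes a positive constant depending only on $n$ and $p$.

We need one more integration by parts. Give the $\xi_i$ independent random signs. Conditionally on the roots, the frame $(\xi_1,\dots,\xi_p)$ has density proportional to $\exp(-\frac12\sum_j\mu_j\xi_j'K\xi_j)$ with respect to Haar measure. Let $R_j$ be the infinitesimal rotation with $R_j\xi=\xi_j$ and $R_j\xi_j=-\xi$. By invariance of Haar measure, every Lipschitz function $f$ of the frame satisfies

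$$E\big[R_jf+\mu_j(\xi_j'K\xi)f\,\big|\,\lambda_1,\dots,\lambda_p\big]=0.\tag{2.8}$$

**LEMMA 2.1.** *The matrix $\Gamma=\Sigma\,EM$ is diagonal with nonnegative entries, and*

$$\operatorname{tr}\Gamma-2\|\Gamma\|\ge\tfrac15E\rho^2 .$$

PROOF. First order perturbation of a simple root gives $d\xi=-A^+(dW)\xi$. Hence $2DP=A^++\xi\xi'/\ell$. Also $\partial\ell/\partial\lambda_j=\ell^2/\mu_j^2$. Applying (2.1) to $\Psi=\rho^2P$, we obtain

$$\Gamma=E[\rho^2P]-\Sigma\,E[\rho^2\xi\xi'/\ell].\tag{2.9}$$

The law of $W$ is unchanged by sign changes of the coordinates, so all these expectations are diagonal. The entries of $\Gamma$ thus lie in $[0,E\rho^2]$.

Now take $f=\xi_j'\Sigma\xi/\mu_j$ in (2.8) and sum over $j$. Since $\sum_j(\xi_j'\Sigma\xi)(\xi_j'K\xi)=1-(\xi'\Sigma\xi)(\xi'K\xi)$, this gives

$$E\big[\rho^2(\operatorname{tr}\Sigma A^+-\xi'\Sigma\xi/\ell)\big]=E\big[\rho^2\{(\xi'\Sigma\xi)(\xi'K\xi)-1\}\big]\ge0 .$$

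Together with (2.6), it follows that $E[\rho^2\xi'\Sigma\xi/\ell]\le(1+\varepsilon)\operatorname{tr}\Gamma/m$. Taking traces in (2.9), and using $p\ge4$, $m\ge3$ and $\varepsilon\le1/11$, we conclude that

$$\operatorname{tr}\Gamma\ge\frac{(p-1)m}{m+1+\varepsilon}E\rho^2\ge\frac{11}5E\rho^2 .\qquad\square$$

It remains to show that replacing $Mx$ by $G$ has little effect, uniformly in $\Sigma$. Define a tilted expectation and a random variable by

$$E^*f=\frac{E[\ell^2 1_{\mathcal E}f]}{E[\ell^2 1_{\mathcal E}]},\qquad Y=\operatorname{tr}\Sigma A^++\xi'\Sigma\xi\,\big(\ell^{-1}+\xi'KAK\xi\big).$$

**LEMMA 2.2.** *For all $\Sigma$ and all fixed $x\ne0$,*

$$E[\ell^21_{\mathcal E}]\le CE\rho^2,\qquad E^*Y^2\le C,\qquad E^*(1+|q|)^{-2}\le C\varepsilon^{1/4}.$$

PROOF. We compare the law of $A$ with the singular Wishart law $\mathcal W_p(p-1,\Sigma)$. In terms of its positive roots and a Haar distributed frame, the latter has density proportional to $\prod_{2\le i<j}(\mu_j-\mu_i)\exp(-\frac12\operatorname{tr}KA)$; see Uhlig (1994). Thus $(t,A)$, where $t=\lambda_1$, has density proportional to

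$$t^{(m-1)/2}e^{-t\operatorname{tr}K/2}\prod_j\mu_j(\mu_j+t)^{(m-1)/2}\tag{2.10}$$

with respect to $dt\times\mathcal W_p(p-1,\Sigma)$. On $\mathcal E$, the product in (2.10) is within a factor $C$ of $\prod_j\mu_j^{(m+1)/2}$.

Let $J(\ell)=\int_0^{\varepsilon\ell}t^{(m-1)/2}e^{-t\operatorname{tr}K/2}dt$. This function is increasing, and

$$J(s\ell)\le s^{(m+1)/2}J(\ell)\qquad(s\ge1).\tag{2.11}$$

Under $E^*$, the conditional density of $t$ given $A$ is within a factor $C$ of a gamma density truncated to $(0,\varepsilon\ell)$. Consequently

$$E^*[t\operatorname{tr}K\mid A]\le C.\tag{2.12}$$

By (2.11), the event $t\le\varepsilon\ell/2$ has conditional probability at least $1/C$. On that event $\rho\ge\ell/2$, which proves the first assertion.

Write $A=\Sigma^{1/2}V\Sigma^{1/2}$. Under the reference law $\mathcal W_p(p-1,I)$, the unit null vector $\nu$ of $V$ is uniform and is independent of the positive roots $\vartheta_2\le\dots\le\vartheta_p$. Put $\Theta=\|K\|/\nu'K\nu\ge1$. Then

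$$\xi=\frac{K^{1/2}\nu}{(\nu'K\nu)^{1/2}},\qquad \prod_j\mu_j=\operatorname{tr}\operatorname{adj}A=|\Sigma|\,\nu'K\nu\prod_j\vartheta_j .$$

Let $\sigma=\lambda_2(\Sigma)$. Up to a factor $C$ and normalization, the $E^*$-density of $V$ with respect to the reference law is

$$\frac{\ell^2J(\ell)}{\sigma^2J(\sigma)}\Big(\Theta^{-1}\prod_j\vartheta_j\Big)^{(m+1)/2}.$$

To bound the normalizing integral, let $\nu_1$ be the component of $\nu$ along the first characteristic vector of $\Sigma$. Consider the event $\{\nu_1^2\ge\frac12,\ \vartheta_2\ge1\}$, whose reference probability does not depend on $\Sigma$. On it, $\Theta\le2$, and the quadratic form $A$ is at least $\sigma/2$ on unit vectors orthogonal to that characteristic vector. Hence $\ell\ge\sigma/(2p)$ there. By (2.11), the normalizing integral is at least $1/C$.

On the other hand, $\ell\le\mu_2\le\sigma\vartheta_p$ always. Since $(m+1)/2\ge2$, the $E^*$-density of $V$ is at most

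$$C(1+\vartheta_p)^C(\vartheta_2/\Theta)^2.\tag{2.13}$$

Next, $A^+=PK^{1/2}V^+K^{1/2}P$. The matrix $\Sigma^{1/2}PK^{1/2}=I-\nu\nu'K/\nu'K\nu$ has norm at most $2\sqrt\Theta$. Therefore

$$A^+\le\frac{4\Theta}{\vartheta_2}K,\qquad \frac1\ell\le\frac{p\|K\|}{\vartheta_2},\qquad \xi'\Sigma\xi=\frac{\Theta}{\|K\|},\qquad \xi'KAK\xi\le\vartheta_p\|K\|.\tag{2.14}$$

These give $Y\le C\Theta(1+\vartheta_p)^2/\vartheta_2$. The second assertion now follows from (2.13).

Finally, let $\hat x$ be the unit vector along $K^{1/2}x$. The first bound in (2.14) and the inequality $t<\varepsilon\ell$ give

$$q^2=\frac{(\xi'x)^2\,\ell}{t^2\,x'A^+x}\ge\frac{(\nu'\hat x)^2\,\vartheta_2}{4\varepsilon\,t\|K\|}.$$

For uniform $\nu$, the mean of $|\nu'\hat x|^{-1/2}$ is finite and does not depend on $\hat x$. Thus (2.12) and (2.13) yield $E^*|q|^{-1/2}\le C\varepsilon^{1/4}$, which implies the third assertion. $\square$

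Put

$$\Phi=Mx-G=\frac{Mx+qN\xi}{1+q^2},\qquad U(x)=\Sigma\,E^W\Phi(x,W),$$

where $E^W$ denotes expectation over $W$ alone.

**LEMMA 2.3.** *The function $U$ is Lipschitz. At every $x\neq0$, each diagonal entry of its Jacobian matrix is at most $C\varepsilon^{1/8}E\rho^2$ in absolute value.*

PROOF. For $W\in\mathcal E$, the function $\Phi$ is smooth in $x\ne0$ and has Lipschitz constant at most $C\ell^2/\lambda_1$. This bound is integrable because $m\ge3$. Hence $U$ is Lipschitz and may be differentiated under the expectation.

Since $\Sigma$ is diagonal, each diagonal entry of the Jacobian has the form $E^W[v'\nabla_xf]$, where $f=v'\Phi$ and $v$ is a fixed vector with $vv'\le\Sigma$. Write $v_i=\xi_i'v$, $b_1=v_1/\sqrt\ell$ and $b_j=v_j/\sqrt{\mu_j}$. Then

$$|b|^2+v_1^2\,\xi'KAK\xi\le Y.\tag{2.15}$$

On $\mathcal E$ we have $f=\ell^2b'H$, where

$$H_1=\frac{N}{\ell^{3/2}}\frac q{1+q^2},\qquad H_j=\frac{M_j\mu_j}{\ell^2}\frac{z_j}{1+q^2}.$$

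For fixed roots, regard $H$ as a function of $(x_1,z)$. By (2.6), $N/\ell^{3/2}$ is $|z|^{-1}$ times a quadratic form in $z$ with coefficients at most $C$. Also $|\partial q/\partial z_j|\le|q|/|z|$. Hence

$$\frac{|H|}{|z|}+\Big|\frac{\partial H}{\partial z_j}\Big|\le\frac C{1+|q|}.\tag{2.16}$$

In the decomposition

$$v'\nabla_xf=v_1\frac{\partial f}{\partial x_1}+\sum_jb_j\frac{\partial f}{\partial z_j},$$

the sum is therefore at most $C\ell^2|b|^2/(1+|q|)$ in absolute value.

The first term need not be small, and we treat it by (2.8). Define

$$f_j=b_1\sqrt{\frac\ell{\mu_j}}\,\frac{z_j}{|z|^2}\,f,\qquad\text{so that}\qquad \sum_jx_j\frac{\partial f_j}{\partial x_1}=v_1\frac{\partial f}{\partial x_1}.$$

Each $f_j$ is a Lipschitz function of the frame, since $f$ is smooth and vanishes to second order at $z=0$. The rotation $R_j$ acts on the coordinates by

$$R_jx_1=x_j,\quad R_jz_j=-\frac{x_1}{\sqrt{\mu_j}},\quad R_jb_1=\sqrt{\frac{\mu_j}\ell}\,b_j,\quad R_jb_j=-\sqrt{\frac\ell{\mu_j}}\,b_1 .$$

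On $\mathcal E$ we have $|R_jz_j|\le\varepsilon|q||z|$. It follows from (2.16) that

$$\Big|R_jf_j-x_j\frac{\partial f_j}{\partial x_1}\Big|\le C\ell^2|b|^2\Big(\varepsilon+\frac1{1+|q|}\Big).$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_j\mu_j(\xi_j'K\xi)f_j\Big|\le\frac{|f|\,|v_1|}{|z|}(\xi'KAK\xi)^{1/2}\le\frac{C\ell^2|b|\,|v_1|(\xi'KAK\xi)^{1/2}}{1+|q|}.$$

Combining these bounds with (2.8) and (2.15), we obtain

$$\big|E^W[v'\nabla_xf]\big|\le C\,E[\ell^21_{\mathcal E}]\;E^*\Big[Y\Big(\varepsilon+\frac1{1+|q|}\Big)\Big].$$

The Cauchy–Schwarz inequality and Lemma 2.2 finish the proof. $\square$

By sign symmetry, each coordinate of $U$ is an odd function of the corresponding Cartesian coordinate of $x$. Lemma 2.3 thus gives

$$|\operatorname{div}U|+\frac{2|x'U|}{|x|^2}\le C\varepsilon^{1/8}E\rho^2 .$$

Write $\eta=E\rho^2\cdot E|X|^{-2}$, which is positive and finite. By Stein's identity and Lemma 2.1,

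$$E\frac{(X-\theta)'G}{|X|^2}=E\operatorname{div}\frac{\Gamma X-U(X)}{|X|^2}\ge\Big(\frac15-C\varepsilon^{1/8}\Big)\eta .$$

Now let $\delta$ be as in the theorem. Because of (2.5), the function $a$ drops out of the difference in losses:

$$|\delta-\theta|^2-|\delta+F_\varepsilon-\theta|^2=2\tau\frac{G'(X-\theta+r)}{|X|^2}-\tau^2\frac{|G|^2}{|X|^4}.$$

On $\mathcal E$, condition (1.4) applies and $\lambda_2\le2p\ell$. Hence (2.7) gives $|G'r|\le C\varepsilon_0^{1/2}\ell^21_{\mathcal E}$ and $|G|\le(m+4)\rho|X|$. By Lemma 2.2, the expected difference is at least

$$\Big[2\tau\Big(\frac15-C\varepsilon_0^{1/8}\Big)-\frac\tau{10}\Big]\eta\ \ge\ \frac{E\rho^2\;E|X|^{-2}}{100(m+4)^2}>0,\tag{2.17}$$

once $\varepsilon_0\le 1/11$ is so small that $C\varepsilon_0^{1/8}\le1/10$. This proves Theorem 1.1. $\square$

## 3. Proof of Theorem 1.2

We use the method of Blyth (1951). As in Maruyama and Strawderman (2021), the approximating priors differ only in the law of a mixing variable.

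For $k\ge1$, let $\phi_k(s)=(1+k^{-1}\log s)_+$. Let $\nu_k$ be the probability measure on $(0,1]$ with distribution function $\phi_k^2$, and put

$$H_k(y)=\int e^{-sy}\nu_k(ds).$$

Then $H_k\to1$ pointwise. Moreover,

$$H_k(y)\ge y\int_0^1\phi_k^2e^{-sy}ds,\qquad -H_k'(y)=\frac2k\int_{e^{-k}}^1\phi_ke^{-sy}ds .$$

The Cauchy–Schwarz inequality gives

$$\int_0^\infty\frac{yH_k'(y)^2}{H_k(y)}\,dy\le\frac4{k^2}\int_0^\infty\!\!\int_{e^{-k}}^1e^{-sy}\,ds\,dy=\frac4k.\tag{3.1}$$

Define a prior $\pi_k$ as follows. Given $\zeta\in\mathbb R^3$ and $s$, let

$$\Sigma=(I+\zeta\zeta')^{-1},\qquad\theta\sim N_3\big(0,(sI+\zeta\zeta')^{-1}-\Sigma\big).$$

Give $(\zeta,s)$ the measure $|sI+\zeta\zeta'|^{-1/2}(1+|\zeta|^2)^{1-n/2}\,d\zeta\,\nu_k(ds)$. This measure is finite because $n\ge5$ and $s\ge e^{-k}$.

With $y=|x|^2/2$, the joint measure of $(\zeta,s,x,W)$ is a fixed constant times

$$|W|^{(n-4)/2}e^{-\operatorname{tr}W/2}\,(1+|\zeta|^2)e^{-\zeta'S\zeta/2}\,e^{-sy}\;d\zeta\,\nu_k(ds)\,dx\,dW .$$

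Thus $\zeta$ and $s$ are independent given the data. The marginal density of the data is $f(x,W)H_k(y)$, where $f>0$ does not depend on $k$, and

$$\int f(x,W)\,dW=C\int(1+|\zeta|^2)^{1-n/2}e^{-(\zeta'x)^2/2}d\zeta\le\frac{C'}{|x|}.\tag{3.2}$$

Given $\zeta$, $s$ and the data, the mean of $\theta$ is $x-\zeta\zeta'x/(1+|\zeta|^2)-s\Sigma x$. Evaluating the normal integrals in $\zeta$ shows that the Bayes estimator is

$$d_k=\delta^\circ+\frac{H_k'(y)}{H_k(y)}\,E[\Sigma\mid x,W]\,x .$$

The Bayes risk of $\delta^\circ$ is finite, since $|\delta^\circ-x|\le\frac12$ and $\Sigma\le I$. By (3.1) and (3.2), it exceeds that of $d_k$ by

$$\int|d_k-\delta^\circ|^2fH_k\,dx\,dW\le C\int_0^\infty\frac{yH_k'^2}{H_k}\,dy\longrightarrow0.$$

Suppose that the risk of $d$ nowhere exceeds that of $\delta^\circ$. Then $(d+\delta^\circ)/2$ improves on $\delta^\circ$ by at least $\frac14E|d-\delta^\circ|^2$ at every parameter value. Hence $\int|d-\delta^\circ|^2fH_k\to0$. By Fatou's lemma, $d=\delta^\circ$ almost everywhere. $\square$

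## 4. Proof of Theorem 1.3

We first give a local test for inadmissibility. Its proof uses the algebraic inversion of an underdetermined differential operator, a device from Gromov (1986, Section 2.3.8). Let $e_i$ be the coordinate vectors. For a symmetric matrix $B$, let $\partial_W[B]$ denote differentiation with respect to $W$ in the direction $B$.

**LEMMA 4.1.** *Let $\delta=X+g(X,W)$, where $g$ is $C^\infty$ near $(x_0,W_0)$. Introduce a real variable $v$ and the vector fields*

$$Z_i=\partial_{x_i}+\partial_W[e_ig'+ge_i']+2(Dg)_i\,\partial_v,\qquad i=1,\dots,p .$$

*If these fields and their iterated Lie brackets span the tangent space at $(x_0,W_0,0)$, then $\delta$ is inadmissible.*

PROOF. Replacing $\partial_v$ by the identity operator turns $Z_i$ into the operator

$$\mathcal L_i\phi=\partial_{x_i}\phi+2\big(D(\phi g)\big)_i ,$$

and it turns brackets into commutators. Near $(x_0,W_0)$, the identity operator is therefore a linear combination, with smooth coefficients, of the $\mathcal L_i$ and their commutators. Thus it equals $\sum_i\mathcal P_i\mathcal L_i$ for some differential operators $\mathcal P_i$ of order less than $k$, say.

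Let $\chi$ be the $2k$th power of a nonzero smooth function with compact support in that neighborhood. Put $f_i=\mathcal P_i^*\chi$, where the star denotes the formal adjoint. Then $\sum_i\mathcal L_i^*f_i=\chi$, that is,

$$\operatorname{div}_xf+2g'Df=-\chi .$$

Let $w=|W|^{-(m-1)/2}$ and $F=2wDf$. Integration by parts in $W$ and then in $x$ gives

$$E[(X-\theta)'F]=E[w(X-\theta)'Kf]=E[w\operatorname{div}_xf].$$

Hence $E[(\delta-\theta)'F]=-E[w\chi]$. The function $F$ involves at most $k$ derivatives of $\chi$, so $|F|^2\le c\,w\chi$ for some constant $c>0$. Therefore $\delta+F/c$ reduces every finite risk by at least $E[w\chi]/c>0$. $\square$

We apply the lemma to $g=-h(T)\lambda_1(W)W^{-1}x$ at a nearly singular $W$. For small $\varepsilon>0$, use the coordinates

$$x=\begin{pmatrix}y\\ \varepsilon(u+b'y)\end{pmatrix},\qquad W=\begin{pmatrix}I+\varepsilon^2(U-bb')&\varepsilon b\\ \varepsilon b'&\varepsilon^2(t+|b|^2)\end{pmatrix}.$$

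Here $y,b\in\mathbb R^{p-1}$, $u$ is real, $t>0$, and $U$ is symmetric. Put

$$z=u^2/t,\qquad s=|y|^2+z,\qquad h=h(s),\qquad\gamma=-uh,$$

and keep $s$ in the interval specified in the theorem.

As $\varepsilon\to0$, we have $T\to s$ and $\varepsilon^2W^{-1}\to e_pe_p'/t$, so that $\lambda_1/\varepsilon^2\to t$. The first $p-1$ coordinates of $g/\varepsilon^2$ tend to $-hty-\gamma b$, and the last coordinate of $g/\varepsilon$ tends to $\gamma$. All derivatives in the new coordinates converge locally uniformly as well. By the chain rule, the fields $Z_j+\varepsilon b_jZ_p$ for $j<p$, and the field $\varepsilon Z_p$, converge in the same sense to

$$\begin{aligned}A_j&=\partial_{y_j}-y_j\gamma\,\partial_u+\gamma\,\partial_{b_j}-ht\,\partial_U[e_jy'+ye_j']-y_j\gamma_u\,\partial_v,\\ B&=\partial_u+2\gamma\,\partial_t+2\gamma_t\,\partial_v .\end{aligned}\tag{4.1}$$

Here $\gamma_u=-h-2zh'$ and $\gamma_t=uzh'/t$. Linear independence of finitely many brackets is an open condition. It therefore suffices to show that the fields (4.1) and their brackets span the tangent space at some point.

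Their coefficients depend only on the *base* variables $(y,u,t)$. Call $(b,U,v)$ the *fiber* variables, and let $\bar A_j$ and $\bar B$ be the base components of (4.1). These $p$ independent fields are annihilated by the form $dt-2\gamma\,du-2\gamma^2y'dy$. On $[\bar A_j,\bar B]$, that form takes the value

$$-4y_ju\,\{h^2+h'(1+hz)^2\}.$$

We shall also use

$$\bar B\gamma=-h-2zh'(1+hz),\qquad \bar B(ht)=2u\,\{h'(1+hz)-h^2\}.$$

For fixed $s$, none of the three polynomials in $z$ appearing here is identically zero. Choose a small ball in the base on which they, $u$ and $y_1$ do not vanish. Shrink it so that the span $\mathcal D$ of the fields (4.1) and all their brackets has constant dimension. Then $\mathcal D$ is closed under brackets and projects onto the tangent space of the base.

Suppose that $\mathcal D$ is not the whole tangent space. Its intersection $\mathcal V$ with the fiber directions is then a proper subspace. Choose fields $\partial_i+\psi_i$ in $\mathcal D$, where the $\partial_i$ are the base coordinate fields and the $\psi_i$ are fiber valued functions on the base. Bracketing with these fields differentiates sections of $\mathcal V$, so $\mathcal V$ is a constant subspace. Moreover, $\partial_i\psi_j-\partial_j\psi_i\in\mathcal V$.

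Take a nonzero linear form $\omega'b+\operatorname{tr}\Lambda U+cv$ that vanishes on $\mathcal V$, with $\Lambda$ symmetric. By the Poincaré lemma, there is a function $f(y,u,t)$ such that $\mathcal D$ annihilates $f+\omega'b+\operatorname{tr}\Lambda U+cv$. In particular,

$$\bar A_jf+\gamma\omega_j-2ht(\Lambda y)_j-cy_j\gamma_u=0,\qquad \bar Bf+2c\gamma_t=0.\tag{4.2}$$

By the first equations, the $y$-gradient of $f+\gamma\,\omega'y-ht\,y'\Lambda y$ is parallel to $y$. Locally, this function thus depends on $y$ only through $|y|$. By the second equation, the same is true of

$$-(\bar B\gamma)\,\omega'y+\bar B(ht)\,y'\Lambda y .$$

Since $p-1\ge2$, a polynomial that is constant on an open piece of a sphere is constant on the whole sphere. Hence $\omega=0$ and $\Lambda=\kappa I$ for some $\kappa$.

Now $f$ is a function of $(s,z,t)$, and (4.2) becomes

$$\begin{aligned}f_s+hz(f_s+f_z)&=\kappa ht-\tfrac12ch-czh',\\ (1+hz)(f_s+f_z)&=htf_t-czh'.\end{aligned}\tag{4.3}$$

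Subtraction gives $f_z=h(tf_t+\frac12c-\kappa t)$. Therefore

$$f=\kappa t-\tfrac12c\log t+\Psi(s,w),\qquad w=\log t+hz,$$

for some function $\Psi$. The second equation of (4.3) now reads

$$(1+hz)\{\Psi_s+(h+h'z)\Psi_w\}=h\{\kappa e^{w-hz}-\tfrac12c+\Psi_w\}-czh'.$$

For fixed $(s,w)$, this holds on an interval of values of $z$. The exponential term forces $\kappa=0$, and the coefficient of $z^2$ forces $\Psi_w=0$. The two remaining coefficients give $\Psi_s=-ch/2$ and $h\Psi_s=-ch'$. Thus $c(h^2-2h')=0$, and $h'<0$ gives $c=0$.

The linear form is therefore zero, which is a contradiction. Lemma 4.1 applies, and Theorem 1.3 follows. $\square$

## 5. Proof of Theorem 1.4

We solve a restricted Bayes problem in the sense of Hodges and Lehmann (1952). The point to be checked is that its Lagrange multipliers lose no relevant mass at the boundary of the parameter space.

We begin with an estimator whose saving has a known lower bound. Let $\psi=(\operatorname{tr}W^{-1})^{-2}$ and

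$$M_0=(m-1)\psi W^{-1}+4\psi^{3/2}W^{-2}.$$

Then $\|M_0\|^2\le(m+3)^2\psi$, and (2.1) gives $EM_0=K\,E\psi$. Put $c=(p-2)/(m+3)^2$ and $d_0=X-cM_0X/|X|^2$. By Stein's identity and Jensen's inequality,

$$\Delta_{d_0}\ge c(p-2)\,E\psi\,E|X|^{-2}\ge b(\theta,\Sigma):=\frac{c'}{\|K\|^2(|\theta|^2+\operatorname{tr}\Sigma)},$$

where $c'=c'(n,p)>0$. By convexity, $\bar d=\gamma\delta+(1-\gamma)d_0$ satisfies

$$\Delta_{\bar d}\ge\gamma\Delta_\delta+(1-\gamma)b.\tag{5.1}$$

Let $\omega_i=(\theta_i,\Sigma_i)$, $i\ge1$, be dense in the parameter space. Let $d_j$ maximize $\Delta_d(\omega_1)$ subject to $\Delta_d(\omega_i)\ge\gamma\Delta_\delta(\omega_i)$ for $i\le j$. The feasible set is closed, bounded and convex in $L^2(\sum_{i\le j}P_{\omega_i})$, so a maximizer exists.

By (5.1), $\bar d$ satisfies the constraints strictly. The Lagrange multiplier theorem therefore supplies a measure $\alpha_j$ on $\{\omega_1,\dots,\omega_j\}$ such that $d_j$ maximizes

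$$\Delta_d(\omega_1)+\int(\Delta_d-\gamma\Delta_\delta)\,d\alpha_j$$

without constraint. The maximum equals $\Delta_{d_j}(\omega_1)$, which is at most $\operatorname{tr}\Sigma_1$. Thus $d_j$ is the posterior mean for the prior $\pi_j$ consisting of $\alpha_j$ and a unit mass at $\omega_1$. Substituting $d=\bar d$ gives

$$(1-\gamma)\int b\,d\pi_j\le\operatorname{tr}\Sigma_1 .$$

Along a subsequence, the measures $b\,d\pi_j$ converge vaguely to a finite measure $b\,d\pi$, where $\pi\{\omega_1\}\ge1$.

Fix $(x,W)$ and write $u^2=(x-\theta)'K(x-\theta)$. The likelihood is proportional to $f=|K|^{(n+1)/2}\exp(-\frac12u^2-\frac12\operatorname{tr}KW)$. Since $|\theta|\le|x|+u\lambda_1(K)^{-1/2}$,

$$\frac{(1+|\theta|)f}{b}\le C_x(1+u)^3\big(1+\lambda_1(K)^{-1}\big)^{3/2}\|K\|^2f .$$

The right side tends to zero outside compact sets of parameters, because $n+1>3$ and $W$ is positive definite. Vague convergence now implies that $d_j(x,W)$ converges to

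$$d(x,W)=\int\theta f\,d\pi\Big/\int f\,d\pi .$$

Both integrals are finite and the denominator is positive. Hence $d$ is generalized Bayes under (1.1), for the prior $\operatorname{tr}\Sigma\,d\pi$.

By Fatou's lemma, $\Delta_d\ge\gamma\Delta_\delta$ at each $\omega_i$, and $\Delta_d$ is upper semicontinuous. The function $\Delta_\delta$ is continuous, since $\delta$ has finite second moments throughout an open exponential family. The inequality therefore holds everywhere.

Fatou's lemma also gives $\Delta_d(\omega_1)\ge\limsup\Delta_{d_j}(\omega_1)$ along the subsequence. So $d$ is optimal at $\omega_1$ among all estimators satisfying the constraints everywhere. If another estimator dominated $d$, the average of the two would satisfy the constraints. It would also be strictly better at $\omega_1$, because all the sampling distributions have the same null sets. Thus $d$ is admissible. $\square$

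## 6. Remarks

The improvement in Theorem 1.1 can be arbitrarily large compared with the whole saving of a rule (1.3). Let the smallest root of $\Sigma$ tend to zero, keeping $\theta$ and the rest of $\Sigma$ fixed. A rule (1.3) satisfies $|\delta-X|^2\le(k/n^*)^2\lambda_1(W)/T$, so its saving tends to zero. By Fatou's lemma, the lower bound (2.17) stays away from zero. For well-conditioned $\Sigma$ and large $n$, however, $\mathcal E$ is a rare event and the improvement is very small.

Berger, et al. (1977) proposed a simpler way to improve their own rule. With $Q=I$ and $\alpha=c/(n^*T)$, that rule and its truncation are

$$\delta_c=X-\alpha\lambda_1(W)W^{-1}X,\qquad\delta_c^*=X-\min(\alpha,1)\lambda_1(W)W^{-1}X .$$

Their conjecture, restated by Gleser (1979), was that $\delta_c^*$ dominates $\delta_c$.

**PROPOSITION 6.1.** *Fix $p\ge4$ and $0<c\le2(p-2)$. For all sufficiently large $n$, $\delta_c^*$ does not dominate $\delta_c$.*

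PROOF. Take $\theta=0$ and $\Sigma=\operatorname{diag}(1,\sigma,\dots,\sigma)$ with $\sigma>1$. Let $R=X'KX\sim\chi^2_p$. Then

$$|\delta_c^*|^2-|\delta_c|^2=(\alpha-1)_+\big\{2\lambda_1T-(\alpha+1)\lambda_1^2X'W^{-2}X\big\}.$$

Its absolute value is at most $(\lambda_1/n^*)\{2c+c^2/(n^*T)\}$, which is bounded in $L^{3/2}$ as $n\to\infty$. Letting first $n$ and then $\sigma$ tend to infinity, we find that the difference in risks tends to

$$p^{-1}E\big[(c-R)_+(2p-1-c/R)\big].$$

Integration by parts gives $(p-2)E[(c-R)_+/R]=E(c-R)_++2\Pr(R<c)$. Comparison with the density proportional to $R^{p/2-1}$ gives $E[c-R\mid R<c]\ge2c/(p+2)$. Hence

$$\frac{c\,E[(c-R)_+/R]}{E(c-R)_+}\le\frac{c+p+2}{p-2}\le\frac{3p-2}{p-2}<2p-1 .$$

The limit is therefore positive. $\square$

Several questions are not settled here. We have not evaluated $\varepsilon_0$, and we do not claim that the improved estimators are themselves admissible. Theorem 1.2 makes no claim of minimaxity. When $p=3$, or when $n\le p+2$, our results do not decide whether an estimator of the general form (1.2) can be both admissible and minimax.

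Finally, the prior in Theorem 1.4 comes from a limiting argument and is not explicit. For $p\ge4$ and $n\ge p+3$, Theorem 1.1 shows that the search for an explicit admissible minimax estimator must leave the direction $Q^{-1}W^{-1}X$. It must also allow corrections of larger order than the smallest root of $QW$ permits in (1.3).

## REFERENCES

[1] BERGER, J. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4** 223–226.

[2] BERGER, J., BOCK, M. E., BROWN, L. D., CASELLA, G. and GLESER, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **5** 763–771.

[3] BERGER, J. and HAFF, L. R. (1983). A class of minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Statist. Decisions* **1** 105–129.

[4] BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

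[5] GLESER, L. J. (1979). Minimax estimation of a normal mean vector when the covariance matrix is unknown. *Ann. Statist.* **7** 838–846.

[6] GLESER, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **14** 1625–1633.

[7] GROMOV, M. (1986). *Partial Differential Relations.* Springer, Berlin.

[8] HAFF, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

[9] HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

[10] LIN, P.-E. and TSAI, H.-L. (1973). Generalized Bayes minimax estimators of the multivariate normal mean with unknown covariance matrix. *Ann. Statist.* **1** 142–145.

[11] MARUYAMA, Y. and STRAWDERMAN, W. E. (2021). On admissible estimation of a mean vector when the scale is unknown. arXiv:2102.12079.

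[12] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[13] UHLIG, H. (1994). On singular Wishart and singular multivariate beta distributions. *Ann. Statist.* **22** 395–405.
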